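\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sel}{\operatorname{sel}}

\begin{document}
\title{Two Sharp Barriers for Vector Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan and Henry extend Sklar's theorem to multivariate marginals by replacing quantile functions with optimal transport maps. This paper asks how much any other replacement could gain in uniqueness and stability. First, for any quantile maps on $\R^d$, $d\geq2$, that depend continuously on the marginal, uniqueness of the vector copula fails at some atomless marginal that gives mass $O(r^{d-1})$ to balls of radius $r$. Second, let $p>1$. If a rule joins arbitrary marginals on unit cubes and is H\"older in the $p$-Wasserstein distance with exponent above $1/p$, then it makes each multivariate block independent of the rest and joins the scalar blocks by a classical copula. With optimal transport quantiles, the exponent is at most $1/(p+1)$ as soon as one multivariate block depends on the rest. Finally, we construct quantile maps that reach both barriers at once. They have exponent $1/p$, and they yield a unique vector copula whenever the marginals vanish on sets of Hausdorff dimension at most $d-1$.
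\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem, every distribution on $\R^K$ with marginal distribution functions $F_1,\ldots,F_K$ is the law of
\begin{equation}\label{eq:sklar}
\left(F_1^{-1}(U_1),\ldots,F_K^{-1}(U_K)\right),
\end{equation}
where $(U_1,\ldots,U_K)$ is drawn from a copula. Two properties make this representation useful. The copula is unique as soon as the marginals have no atoms. And for a fixed copula, the joint law is a Lipschitz function of the marginals in Wasserstein distance, so that errors in the marginals are amplified by at most a constant factor.

When the marginals are multivariate, \citet{GQR} show that only the independence copula can be applied to arbitrary marginal distribution functions. \citet{FH} get around this by replacing each $F_k^{-1}$ in \eqref{eq:sklar} with a vector quantile, that is, the gradient of a convex function that pushes the uniform law on a cube to the marginal. Their vector Sklar theorem gives a vector copula for every joint law, and uniqueness for absolutely continuous marginals. They also work with other maps, which they call composition measure transports. It is natural to ask whether a better choice of maps would restore the two classical properties. We show that neither can be restored, and we find how close one can come.

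First, uniqueness meets a topological obstruction. Let $d\geq 2$. For \emph{any} choice of quantile maps on $\R^d$ that depends continuously on the marginal, there is a marginal $P$, with $P(B(x,r))=O(r^{d-1})$, at which a whole family of vector copulas with polynomial densities produces the same joint law (Corollary~\ref{cor:unique}). Optimal transport gives uniqueness when the marginals vanish on sets of Hausdorff dimension at most $d-1$. This threshold comes from the differentiability of convex functions, yet no continuous construction can lower it. The result follows from Theorem~\ref{thm:waist}, which applies to any continuous way of coupling a variable marginal with a fixed one.

Second, the impossibility found by Genest et al.\ reappears, with no assumption on functional form, once stability is required. Let $p>1$, and consider any rule that assigns a joint law to marginals on unit cubes. If the rule is H\"older in the $p$-Wasserstein distance with exponent above $1/p$, then each multivariate block is independent of the rest, and the scalar blocks are joined by one fixed copula (Theorem~\ref{thm:rigid}). With optimal transport quantiles, every vector copula in which a multivariate block depends on the rest has exponent at most $1/(p+1)$, however smooth it is (Theorem~\ref{thm:brenier}).

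Third, both barriers are reached by a single construction (Theorem~\ref{thm:best}). It gives a vector Sklar theorem with exponent $1/p$ for every $p>1$, and with uniqueness for all marginals that vanish on sets of dimension at most $d-1$.

\subsection*{Related literature}

\citet{Ressel} extends the theorem of \citet{GQR} to more than two blocks. Both concern rules of the form $C(F_1,\ldots,F_K)$. The linkages of \citet{LSS} use Knothe--Rosenblatt maps, and \citet{FH} use the vector quantiles of \citet{CGHH}, which rest on \citet{McCann}. Continuous families of maps from a fixed probability space onto all distributions go back to \citet{BD}, without invertibility. \citet{LS} study a related question, namely when a continuous transformation of measures has a continuous transport representation.

The proof of Theorem~\ref{thm:waist} adapts the bisection method that \citet{Gromov} devised for waist inequalities, as presented by \citet{Klartag}; see also \citet{KHA}. The Borsuk--Ulam argument and the flattening of the cells are Gromov's ideas. Here the function to be equalized depends on the measure being constructed, and a positive definite kernel turns equalization into mean independence.

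Wasserstein distances between laws with a common copula are studied by \citet{CRT}. For optimal transport maps, \citet{MDC} use a rotating pair of atoms to exclude exponents above $1/2$ when $p=2$. The sharp exponent is $1/3$, by \citet{OpenAI}; see \citet{WW} for log-concave sources. Those lower bounds concern distances between maps, which only bound distances between joint laws from above. Theorem~\ref{thm:brenier} localizes the tilted strip example of \citet{OpenAI} so that it applies to joint laws under an arbitrary vector copula.

Building on \citet{KT} and \citet{Charikar}, \citet{LA} couple all distributions on $\R^d$ simultaneously by a multiscale procedure. On bounded sets, their results give every exponent below $1/p$, and they show that Lipschitz couplings of this kind do not exist when $d\geq2$. We use their multiscale idea and claim no novelty for the exponent in Theorem~\ref{thm:best} by itself. The contribution of that theorem is invertibility, on which ranks and the uniqueness of the vector copula rest.

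\subsection*{Notation and conventions}

We write $\mu$ for the uniform law on $[0,1]^d$, and $\mu_k$ for the uniform law on $[0,1]^{d_k}$, $k\leq K$, where $K\geq2$. Block $k$ is \emph{scalar} if $d_k=1$ and \emph{multivariate} otherwise. A vector copula $C$ is the law of a vector $(U_1,\ldots,U_K)$ with $U_k\sim\mu_k$. The image of $\nu$ under $T$ is $T\#\nu$, the vector of ones is $1_d$, and $B(x,r)$ is an open Euclidean ball. Dimension means Hausdorff dimension. Sets of distributions carry the topology of weak convergence unless stated otherwise. To avoid moment conditions, we set
\[
W_p(P,P')^p:=\min\left\{\E\left[\min(1,\|Y-Y'\|)^p\right]:\ Y\sim P,\ Y'\sim P'\right\}.
\]
This distance metrizes weak convergence. On a bounded set, it is within a constant factor of the usual Wasserstein distance.

\subsection*{Organization of the paper}

Section~\ref{sec:unique} treats uniqueness, and Section~\ref{sec:stable} treats stability and the construction that reaches both barriers. Appendix~\ref{app:tools} states the known results we use. All proofs of the theorems are in Appendix~\ref{app:proofs}.

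\section{Uniqueness in Vector Sklar Theorems}\label{sec:unique}

\subsection{Quantile systems}

The following definition retains only what a vector Sklar theorem needs from vector quantiles.

\begin{definition}[Quantile system]
A \emph{quantile system} on a class of distributions on $\R^d$ assigns to each $P$ in the class a Borel map $Q_P:[0,1]^d\to\R^d$ with $Q_P\#\mu=P$. It is \emph{continuous} if $P\mapsto(\Id,Q_P)\#\mu$ is continuous. It is \emph{invertible at $P$} if there is a Borel map $R_P$, called a rank map, with $R_P\circ Q_P=\Id$, $\mu$-almost everywhere.
\end{definition}

Given one system for each block and a vector copula $C$, let
\begin{equation}\label{eq:GammaC}
\Gamma_C(P_1,\ldots,P_K):=\text{law of }\left(Q_{P_1}(U_1),\ldots,Q_{P_K}(U_K)\right),\qquad (U_1,\ldots,U_K)\sim C.
\end{equation}
Every joint law with marginals $P_k$ has this form. Indeed, given $(Y_1,\ldots,Y_K)$, draw each $U_k$ from the conditional law of $\mu_k$ given $Q_{P_k}=Y_k$. If each system is invertible at $P_k$, then $C$ is unique, since it is the law of $(R_{P_1}(Y_1),\ldots,R_{P_K}(Y_K))$.

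\begin{definition}[Regular distribution]
A distribution on $\R^d$ is \emph{regular} if it vanishes on Borel sets of dimension at most $d-1$.
\end{definition}

The \emph{optimal transport system} $Q_P=\nabla\psi_P$, with $\psi_P$ convex, is continuous, because cyclically monotone couplings with first marginal $\mu$ are unique and stable under weak limits \citep{McCann}. It is invertible at every regular $P$, because the convex conjugate $\psi_P^*$ is differentiable on its domain outside a set of dimension at most $d-1$. Thus the uniqueness statement of \citet{FH} holds for all regular marginals.

\subsection{Forced mean independence}

For $1\leq j\leq d-1$, let $\mathcal P_j$ be the compact set of distributions $P$ on $[0,1]^d$ such that
\begin{equation}\label{eq:frostman}
P(B(x,r))\leq (2d)^{2d}\,r^{d-j}\qquad\text{for all }x\in\R^d,\ r>0.
\end{equation}
Such distributions have no atoms, and they vanish on all sets of dimension less than $d-j$.

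\begin{theorem}[Forced mean independence]\label{thm:waist}
Let $1\leq j\leq d-1$. Fix a distribution $\nu$ on a Euclidean space and a $\nu$-integrable function $g$ with values in $\R^j$. Let $\Gamma$ assign to each $P$ in its domain a joint law of $(Y,V)$ with $Y\sim P$ and $V\sim\nu$.
\begin{enumerate}
\item If $\Gamma$ is defined and continuous on $\mathcal P_j$, there is $P\in\mathcal P_j$ such that, under $\Gamma(P)$,
\begin{equation}\label{eq:meanind}
\E[g(V)\mid Y]=\E[g(V)]\quad\text{almost surely.}
\end{equation}
\item Suppose instead that $\Gamma$ is defined on distributions with smooth positive densities on $\R^d$, and is continuous when these carry the total variation distance. Then there are such distributions $P^m$, converging to some $P\in\mathcal P_j$, for which $\Gamma(P^m)$ converges to a law satisfying \eqref{eq:meanind}.
\end{enumerate}
\end{theorem}

If $\nu$ is carried by $j+1$ points, we may take for $g$ the indicators of $j$ of them. Then \eqref{eq:meanind} says that $Y$ and $V$ are independent.

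The mechanism is visible with $j=1$ and two atoms of equal mass. Turn the pair about its midpoint until the atoms have changed places. The difference between the two conditional means of $g(V)$ changes sign, so it vanishes on the way. The proof does this for $2^m$ atoms at once, while keeping them spread out enough for \eqref{eq:frostman} to hold in the limit.

\begin{example}[The dimension $d-j$ cannot be raised]
Let $\nu$ be uniform on $\{-1,1\}^j$ and $g(v)=v$. For $P$ on $[0,1]^d$, let $\Gamma(P)$ have density $1+j^{-1}\sum_{i\leq j}v_i(y_i-\E_PY_i)$ with respect to $P\otimes\nu$. Then $\E[V_i\mid Y]=(Y_i-\E_PY_i)/j$. Hence \eqref{eq:meanind} holds only if $P$ is carried by a plane of dimension $d-j$.
\end{example}

\subsection{The dimension barrier}

For $K=2$ and $\theta\in[-1,1]$, let $C_\theta$ be the vector copula of Farlie--Gumbel--Morgenstern type with density
\[
1+\theta(1-2u_{11})(1-2u_{21}),
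\]
where $u_{k1}$ is the first coordinate of block $k$.

\begin{corollary}[Failure of uniqueness]\label{cor:unique}
Let $d=d_1\geq2$.
\begin{enumerate}
\item For every continuous quantile system on $\mathcal P_1$, there is $P\in\mathcal P_1$ such that
\[
\Gamma_{C_\theta}(P,P_2)=P\otimes P_2
\]
for all $\theta$, all second marginals $P_2$, and all choices of $Q_{P_2}$.
\item Let $\nu$ be a distribution other than a point mass. There is no family of Borel maps $(R_P)_{P\in\mathcal P_1}$ such that $R_P\#P=\nu$ and $P\mapsto(\Id,R_P)\#P$ is continuous.
\end{enumerate}
\end{corollary}

By part (1), ``dimension at most $d-1$'' in the uniqueness condition cannot be replaced with ``dimension less than $d-1$'', whichever continuous system is used. Part (2) rules out continuous distribution-free ranks on $\mathcal P_1$, and even a continuous way of splitting $\R^d$ into two sets of probability $1/2$. On the line, the median provides such a split for every atomless distribution.

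Knothe--Rosenblatt maps are continuous in total variation \citep{BKM}, but not for weak convergence. For such systems, part (2) of Theorem~\ref{thm:waist} gives smooth marginals $P^m$, with an atomless limit $P$, such that $\Gamma_{C_\theta}(P^m,P_2)\to P\otimes P_2$ for every $\theta$. This cannot happen with scalar marginals, where convergence to a law with atomless marginals implies convergence of the copulas.

\section{Stability in Vector Sklar Theorems}\label{sec:stable}

\subsection{Linking rules}

We now drop the form \eqref{eq:GammaC} altogether.

\begin{definition}[Linking rule]
A \emph{linking rule} $\Gamma$ assigns to all distributions $P_k$ on $[0,1]^{d_k}$, $k\leq K$, a joint law $\Gamma(P_1,\ldots,P_K)$ with these marginals. Its \emph{modulus} is
\[
\omega_p(\delta):=\sup\left\{W_p\left(\Gamma(P_1,\ldots,P_K),\Gamma(P_1',\ldots,P_K')\right):\ \max_k W_p(P_k,P_k')\leq\delta\right\}.
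\]
\end{definition}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $p>1$. For a linking rule, the following are equivalent.
\begin{enumerate}
\item $\liminf_{\delta\downarrow0}\,\omega_p(\delta)/\delta^{1/p}=0$.
\item For all marginals, each multivariate block is independent of the vector of all other blocks, and the scalar blocks are joined as in \eqref{eq:sklar} by a copula that does not depend on the marginals.
\item $\omega_p(\delta)\leq K\delta$ for all $\delta>0$.
\end{enumerate}
\end{theorem}

When all blocks are scalar, this is a converse to Sklar's theorem: copulas are exactly the Lipschitz linking rules. When $K=2$ and $d_1+d_2\geq3$, only independence remains, as in \citet{GQR}. Restricting a rule to smooth positive densities changes nothing, because a uniformly continuous rule on a dense class extends to all marginals. The condition $p>1$ is needed. For $K=2$, the rule with density $1+(y_{11}-\E Y_{11})(y_{21}-\E Y_{21})$ with respect to $P_1\otimes P_2$ is Lipschitz in $W_1$.

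\subsection{Optimal transport quantiles}

One might expect a smooth vector copula to average out the instability of optimal transport maps. It does not.

\begin{theorem}[Instability of dependent vector copulas]\label{thm:brenier}
Let $\Gamma_C$ be built with optimal transport quantiles. Suppose that, under $C$, some multivariate block is not independent of the vector of all other blocks. Then for every $p\geq1$ there is $c>0$ such that $\omega_p(\delta)\geq c\,\delta^{1/(p+1)}$ for all small $\delta$.
\end{theorem}

This covers all Gaussian, elliptical and Kendall vector copulas of \citet{FH} that have such a block. The main theorem of the preprint \citet{OpenAI} gives $\|\nabla\psi_P-\nabla\psi_{P'}\|_{L^2(\mu)}\leq c_d\,W_2(P,P')^{1/3}$ for $P,P'$ on $[0,1]^d$. With that bound, $\omega_2(\delta)$ has exact order $\delta^{1/3}$ for every $C$ in Theorem~\ref{thm:brenier}. None of our theorems relies on that bound.

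\subsection{A vector Sklar theorem that reaches both barriers}

\begin{theorem}[Optimal quantile system]\label{thm:best}
For every $d\geq1$, there is a quantile system on all distributions on $\R^d$, with $Q_\mu=\Id$ almost everywhere, that has the following properties.
\begin{enumerate}
\item For every $p>1$ there is a constant $c_{d,p}$ such that, for all $P$ and $P'$,
\[
\int\min\left(1,\|Q_P-Q_{P'}\|\right)^p d\mu\leq c_{d,p}\,W_1(P,P').
\]
\item The system is invertible at every regular $P$.
\end{enumerate}
\end{theorem}

With these systems, every joint law has a vector copula, which is unique when the marginals are regular. Since $W_1\leq W_p$, we also have $\omega_p(\delta)=O(\delta^{1/p})$, uniformly over vector copulas. The systems are continuous by (1). Corollary~\ref{cor:unique} shows that the dimension threshold is best possible, and Theorem~\ref{thm:rigid} shows the same for the exponent.

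The map $Q_P$ is the limit of a random walk through finer and finer dyadic cubes, driven by a uniform seed. At every step, the walk is biased according to the value of the seed. The bias is centered, so it leaves the law of the limit unchanged, and it is weak enough to preserve stability. We show that if the seed cannot be recovered from the limit, then at most scales one of the next $d$ binary digits of the limit can be predicted. This confines the limit to a set of dimension at most $d-1$.

\section*{Concluding remarks}

The vector Sklar theorem of \citet{FH}, once extended to regular marginals, has the best possible dimension threshold for uniqueness among continuous constructions. For $p>1$, its stability exponent can be raised from at most $1/(p+1)$ to $1/p$ at no cost in that threshold, and it can be raised no further. Both barriers come from the fact that two points can change places without meeting in $\R^d$, $d\geq 2$, and cannot do so on the line.

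The maps in Theorem~\ref{thm:best} are only shown to be measurable. They mark what is possible and are not proposed for empirical work. The stability bounds are worst-case bounds over all marginals on the cube, and better ones may hold for densities bounded away from zero and infinity. We have not determined the best modulus of a quantile system for $p=1$.

\appendix

\section{Tools from topology, convexity and coupling}\label{app:tools}

\begin{proposition}[{\citealp[Theorem 2.1]{Klartag}}]\label{prop:BU}
Let a finite group $G$ act smoothly and freely on a compact connected manifold $M$ of dimension $N$ without boundary, and by linear isometries on $\R^N$. Suppose that some smooth equivariant map $M\to\R^N$ has $0$ as a regular value and vanishes on exactly one orbit. Then every continuous equivariant map $M\to\R^N$ has a zero.
\end{proposition}

\begin{proposition}[\citealp{John}]\label{prop:John}
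A convex body $\Delta\subset\R^d$ contains a unique ellipsoid $\mathcal E$ of maximal volume. If $c$ is its center, then $\Delta\subset c+d(\mathcal E-c)$.
\end{proposition}

By uniqueness, the center $c$ depends continuously on $\Delta$ in the Hausdorff metric.

The next lemma is the exponential race coupling; see \citet{AS} and \citet{LA}. Let $(\xi_x)$ be independent standard exponential variables indexed by a countable set. For a probability vector $\pi$ on that set, let $\sel(\pi)$ be the index that minimizes $\xi_x/\pi(x)$.

\begin{lemma}\label{lem:race}
The index $\sel(\pi)$ has law $\pi$, and $\Pr(\sel(\pi)\neq\sel(\pi'))\leq\|\pi-\pi'\|_1$.
\end{lemma}

\begin{proof}
For $x$ in both supports, conditioning on $\xi_x$ gives
\[
\Pr(\sel(\pi)=\sel(\pi')=x)=\Big[\sum_y\max\Big(\frac{\pi(y)}{\pi(x)},\frac{\pi'(y)}{\pi'(x)}\Big)\Big]^{-1}\geq\frac{\min(\pi(x),\pi'(x))}{\sum_y\max(\pi(y),\pi'(y))}.
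\]
The case $\pi'=\pi$ gives the law. Summing over $x$, the probability of agreement is at least $(1-t)/(1+t)\geq1-2t$, where $t=\|\pi-\pi'\|_1/2$.
\end{proof}

\section{Proofs of results in the main text}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:waist}}

Let $\mathcal P$ be the set of all distributions on $[0,1]^d$. We begin with a finite version of the theorem.

\begin{lemma}\label{lem:finite}
Let $1\leq j\leq d-1$. There are numbers $\varepsilon_m\to0$, depending only on $d$ and $j$, with the following property. For every continuous $F:\mathcal P\times[0,1]^d\to\R^j$ and every $m\geq1$, there is a finitely supported $P_m\in\mathcal P$ such that $F(P_m,\cdot)$ is constant on the support of $P_m$, and $P_m$ satisfies \eqref{eq:frostman} for all $r\geq\varepsilon_m$.
\end{lemma}

\begin{proof}
\emph{Step 1: bisections.} Let $L_1,L_2,\ldots$ run cyclically through the $N=\binom{d}{j+1}$ coordinate subspaces of dimension $j+1$. Consider the binary tree of words $v$ in the letters $+,-$ of length $|v|\leq m$. Let $I$ be the set of its $2^m-1$ internal nodes. Let $M$ be the set of families $\theta=(\theta_v)_{v\in I}$ in which $\theta_v$ is a unit vector of $L_{|v|+1}$. It is a product of $|I|$ spheres of dimension $j$.

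Given $\theta$, start with $\Delta_\varnothing=[0,1]^d$. Cut each $\Delta_v$, $v\in I$, into two parts of equal volume by a hyperplane orthogonal to $\theta_v$. Call $\Delta_{v\pm}$ the part into which $\pm\theta_v$ points. These convex bodies depend continuously on $\theta$. For a leaf $w$, let $c_w$ be the center of the John ellipsoid $\mathcal E_w$ of $\Delta_w$, and put
\[
P_\theta:=2^{-m}\sum_{w}\delta_{c_w}.
\]

\emph{Step 2: equalizing $F$.} Define the continuous map $\Phi:M\to(\R^j)^I$ by
\[
\Phi_v(\theta):=\sum_{w\text{ under }v+}F(P_\theta,c_w)-\sum_{w\text{ under }v-}F(P_\theta,c_w),
\]
where the sums run over the leaves that begin with $v+$ and $v-$. Let $G$ be the automorphism group of the rooted tree, which has order $2^{|I|}$. For $\gamma\in G$ and $v\in I$, put $s_\gamma(v)=1$ if $\gamma$ sends $v+$ to $\gamma(v)+$, and $s_\gamma(v)=-1$ otherwise. The formula $(\gamma\theta)_{\gamma(v)}=s_\gamma(v)\theta_v$ defines actions of $G$ on $M$ and on $(\R^j)^I$.

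The action on $M$ is free. Indeed, if $\gamma$ is not the identity, a shortest $v$ with $s_\gamma(v)=-1$ is fixed by $\gamma$, so that $(\gamma\theta)_v=-\theta_v$. Induction on $|v|$ gives $\Delta_{\gamma(v)}(\gamma\theta)=\Delta_v(\theta)$. Hence $P_{\gamma\theta}=P_\theta$, and $\Phi$ is equivariant.

Identify each $L_i$ with $\R^{j+1}$. The map that keeps the first $j$ coordinates of each $\theta_v$ is smooth and equivariant. It has $2^{|I|}$ zeros, all nondegenerate, and they form one orbit because the action is free. By Proposition~\ref{prop:BU}, $\Phi(\theta)=0$ for some $\theta$. For this $\theta$, the average of $F(P_\theta,c_w)$ under any node equals the average under each of its children. Thus $F(P_\theta,c_w)$ is the same for all leaves. Set $P_m:=P_\theta$.

\emph{Step 3: the cells are flat.} Suppose a convex body $\Delta$ is cut into parts $\Delta^\pm$ of equal volume by a hyperplane whose normal $e$ lies in a subspace $L$ of dimension $j+1$. Let $t^\pm$ be the ratio of the widths of $\Delta^\pm$ and $\Delta$ in direction $e$, so that $t^++t^-=1$. The homothety of ratio $t^\pm$, centered at a point of $\Delta$ that is extreme in direction $\pm e$, maps $\Delta$ into $\Delta^\pm$. Hence $(t^\pm)^d\leq1/2$, and so $t^\pm\geq\eta:=1-2^{-1/d}$.

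The projections of $\Delta^+$ and $\Delta^-$ on $L$ have disjoint interiors. By the same homotheties, each has at least $\eta^{j+1}$ times the volume of the projection of $\Delta$. Each therefore has at most $1-\eta^{j+1}$ times that volume. It follows that every coordinate projection of dimension $j+1$ of a leaf cell has volume at most $(1-\eta^{j+1})^{\lfloor m/N\rfloor}$.

Let $a_1\geq\cdots\geq a_d$ be the semi-axes of $\mathcal E_w$. The cell $\Delta_w$ contains a ball of dimension $j+1$ and radius $a_{j+1}$. By the Cauchy--Binet formula, some coordinate projection retains at least a fraction $N^{-1/2}$ of the volume of this ball. Hence $a_{j+1}\leq\varepsilon_m$, where $\varepsilon_m\to0$ depends only on $d$, $j$ and $m$.

\emph{Step 4: the centers are spread out.} The bound \eqref{eq:frostman} is trivial for $r>\sqrt d$, so let $\varepsilon_m\leq r\leq\sqrt d$. The set $\Delta_w\cap B(c_w,r)$ contains an open ellipsoid with semi-axes $\min(a_i,r)$. These equal $a_i$ for $i>j$, and they are at least $a_ir/\sqrt d$ for $i\leq j$. By Proposition~\ref{prop:John}, the set has volume at least $(r/\sqrt d)^jd^{-d}2^{-m}$. For the leaves with $c_w\in B(x,r)$, these sets have disjoint interiors and lie in $B(x,2r)$. Therefore
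\[
P_m(B(x,r))\leq(4r)^d\,d^{d+j/2}\,r^{-j}\leq(2d)^{2d}r^{d-j}.\qedhere
\]
\end{proof}

Any sequence $(P_m)$ given by the lemma has a subsequence that converges to some $P$. By the portmanteau theorem, $P\in\mathcal P_j$. Along the subsequence, each point of the support of $P$ is a limit of points in the supports of the $P_m$.

\begin{proof}[Proof of Theorem~\ref{thm:waist}]
Let $\kappa(z)=e^{-\|z\|^2}$. For a law $\pi$ of $(Y,V)$ with $V\sim\nu$, put
\[
F_\pi(x):=\frac{\E_\pi[g(V)\kappa(x-Y)]}{\E_\pi[\kappa(x-Y)]}.
\]
This is jointly continuous in $(\pi,x)$. That is clear when $g$ is bounded and continuous. It follows in general by approximating $g$ in $L^1(\nu)$, since the law of $V$ is fixed.

We claim that \eqref{eq:meanind} holds if $F_\pi$ equals a constant $\lambda$ on the support of the law of $Y$. For $i\leq j$, the finite signed measure $\sigma(A):=\E_\pi[(g_i(V)-\lambda_i)1_A(Y)]$ is carried by that support, and $\kappa*\sigma$ vanishes there. Hence $\iint\kappa(x-y)\,d\sigma(x)\,d\sigma(y)=0$. This integral is a positive multiple of $\int|\hat\sigma|^2\hat\kappa$, and $\hat\kappa>0$. So $\sigma=0$, which proves the claim.

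For part (1), extend $(P,x)\mapsto F_{\Gamma(P)}(x)$ from the closed set $\mathcal P_j\times[0,1]^d$ to a continuous function $F$ on $\mathcal P\times[0,1]^d$, by Tietze's theorem. Apply Lemma~\ref{lem:finite} for each $m$, and take a limit point $P\in\mathcal P_j$. By continuity, $F(P,\cdot)=F_{\Gamma(P)}$ is constant on the support of $P$, and the claim applies.

For part (2), let $\mathcal N_m$ be the centered Gaussian law with covariance $m^{-1}I_d$. The map $P\mapsto P*\mathcal N_m$ is continuous from $\mathcal P$ to the total variation distance. Apply Lemma~\ref{lem:finite} with index $m$ to $(P,x)\mapsto F_{\Gamma(P*\mathcal N_m)}(x)$, and put $P^m:=P_m*\mathcal N_m$. Along a subsequence, $P_m$ and $P^m$ converge to some $P\in\mathcal P_j$, and by tightness $\Gamma(P^m)$ converges to some $\pi$. Then $F_\pi$ is constant on the support of $P$, and the claim applies again.
\end{proof}

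\subsection{Proof of Corollary~\ref{cor:unique}}

For part (1), let $\Gamma(P)$ be the law of $(Q_P(U),U)$ with $U\sim\mu$, and let $g(u)=1-2u_1$. Theorem~\ref{thm:waist}(1) gives $P\in\mathcal P_1$ with $\int g\,1_A(Q_P)\,d\mu=0$ for all Borel sets $A$. The coefficient of $\theta$ in $\Gamma_{C_\theta}(P,P_2)(A\times A_2)$ is a multiple of this integral, so it vanishes.

For part (2), let $\Gamma(P)=(\Id,R_P)\#P$, and let $g$ be the indicator of a set whose $\nu$-measure lies strictly between $0$ and $1$. Then $\E[g(V)\mid Y]=g(V)$ is never constant, contrary to Theorem~\ref{thm:waist}(1). \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

Assume (2). Couple the scalar blocks of two joint laws through the same draw from the copula, which is optimal for each scalar block. Couple each multivariate block optimally and independently of the rest. Minkowski's inequality gives (3). Since $p>1$, (3) implies (1).

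Now assume (1). As $\omega_p$ is nondecreasing, $\Gamma$ is continuous. Fix $n$. Call a \emph{configuration} a choice of $n$ distinct labeled points $x_{k1},\ldots,x_{kn}$ in $(0,1)^{d_k}$ for each $k$. When each $P_k$ is uniform on its points, let $a(i_1,\ldots,i_K)$ be the mass that $\Gamma$ gives to $(x_{1i_1},\ldots,x_{Ki_K})$.

We show that the array $a$ is constant along any polygonal path of configurations. Parametrize the path by $[0,1]$. Points of the same block stay at distance at least some $s\in(0,1]$, and all speeds are bounded by some $L$. For $\delta\leq s/2$, divide the path into $\lceil L/\delta\rceil$ equal steps. In one step, each point moves by at most $\delta$. Atoms of the two joint laws with different indices are then at distance at least $s/2$. Hence the arrays $a$ and $a'$ before and after the step satisfy
\[
\tfrac12\|a-a'\|_1\,(s/2)^p\leq\omega_p(\delta)^p.
\]
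The total change along the path is at most $2(2/s)^p\lceil L/\delta\rceil\,\omega_p(\delta)^p$. By (1), this tends to zero along a sequence of values of $\delta$.

If $d_k\geq2$, the set of $n$ distinct labeled points in $(0,1)^{d_k}$ is open and connected. Any relabeling of block $k$ can thus be reached by a polygonal path. Relabeling does not change the marginals, hence does not change the joint law. So $a$ is invariant under permutations of the values of $i_k$. It therefore does not depend on $i_k$, which means that block $k$ is independent of the rest. These marginals are dense as $n$ varies, so independence holds for all marginals by continuity.

Label the points of each scalar block in increasing order. Such configurations form an open connected set, so $a$ depends only on $n$. Let $C_n$ be the law of the scalar blocks when their points are $(i-\frac12)/n$, $i\leq n$. By continuity, $C_n$ converges to the law $C$ of the scalar blocks under $\Gamma(\mu_1,\ldots,\mu_K)$, which is a copula.

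Take scalar marginals with continuous and strictly increasing quantile functions $q_k$, and arbitrary multivariate marginals. Approximate them by configurations with $x_{ki}=q_k((i-\frac12)/n)$ in the scalar blocks. The law of the scalar blocks is then the image of $C_n$ under the maps $q_k$. In the limit it is the image of $C$, which is \eqref{eq:sklar}. Density and continuity extend this to all marginals, and (2) follows. \qed

\subsection{Proof of Theorem~\ref{thm:brenier}}

Say that $d:=d_1\geq2$ and that $U_1$ is not independent of $V=(U_2,\ldots,U_K)$. We keep $P_k=\mu_k$ for $k\geq2$. There is a bounded Lipschitz function $g$ such that $f(u):=\E[g(V)\mid U_1=u]$ is not almost everywhere constant. In this proof, $u_1,\ldots,u_d$ are the coordinates of $u$, and $u'=(u_2,\ldots,u_d)$. After renumbering them, the distributional derivative $\partial_2f$ is nonzero on $(0,1)^d$.

\emph{Step 1: a face on which $f$ is tilted.} As $r\to0$, the functions
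\[
c\mapsto r^{-d-2}\int_{[-r,r]^d}f(c+z)z_2\,dz
\]
converge to $(2^d/3)\,\partial_2f$ as distributions. Hence there is a closed cube $I\times F\subset(0,1)^d$, with center $c$ and half-side $r$, over which the integral of $f(u)(u_2-c_2)$ is nonzero. By Fubini's theorem, we can choose a Lebesgue point $t\in I$ of the map $s\mapsto f(s,\cdot)\in L^1(F)$ such that
\[
J:=\int_Ff(t,u')(u_2-c_2)\,du'\neq0.
\]

\emph{Step 2: two potentials.} For $b\in\{0,1\}$, put $\ell_b(u):=1+b(u_2-c_2)\in(0,2)$. For small $a>0$, define the convex functions
\[
\psi(u):=\max\Big\{|u_1-t|,\ \max_{i\geq2}\left(|u_i-c_i|-r\right)\Big\},\qquad \psi_b:=\max\{\psi,\ a\ell_b\}.
\]
The gradient of $\psi_b$ takes the $2d$ values $\pm e_i$, where $(e_i)$ is the canonical basis, and the value $abe_2$. It takes the last one on the central cell $M_b:=\{\psi<a\ell_b\}$. This cell lies in the box $\{\psi\leq2a\}$, and the part of the box with $u'\notin F$ has volume $O(a^2)$. For $u'\in F$, the cell is given by $|u_1-t|<a\ell_b$. There it takes volume $a\operatorname{vol}(F)$ from each of the cells with slopes $\pm e_1$, for both values of $b$. So corresponding cells of $\psi_0$ and $\psi_1$ have the same volume up to $O(a^2)$. By the choice of $t$,
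\begin{equation}\label{eq:tilt}
\int_{M_1}f-\int_{M_0}f=2aJ+o(a).
\end{equation}

\emph{Step 3: two marginals.} Let $P:=\nabla\psi_0\#\mu$. Obtain $P'$ from $P$ by moving the atom at $0$ to $ae_2$. This atom has mass $O(a)$, so $W_p(P,P')=O(a^{1+1/p})$. The vector quantile of $P'$ is the gradient of a maximum of affine functions with the same slopes as $\psi_1$. Order the slopes by decreasing change of intercept from $\psi_1$ to this new potential. For each $s$, the union of the first $s$ cells can only grow under the change, and its volume changes by $O(a^2)$. Each cell is the difference of two consecutive unions. Hence the new central cell $M'$ differs from $M_1$ by a set of volume $O(a^2)$, and \eqref{eq:tilt} holds with $M'$ in place of $M_1$.

\emph{Step 4: the joint laws.} Let $h$ be a bounded Lipschitz function equal to $1$ on $B(0,1/4)$ and to $0$ outside $B(0,1/2)$. Let $\pi$ and $\pi'$ be the joint laws that $\Gamma_C$ assigns to the first marginals $P$ and $P'$. The bounded Lipschitz function $h(y)g(v)$ has integrals $\int_{M_0}f$ and $\int_{M'}f$ under $\pi$ and $\pi'$. Under both laws, it vanishes outside an event of probability $O(a)$. H\"older's inequality, applied to an optimal coupling, gives
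\[
2a|J|+o(a)\leq O(a^{1-1/p})\,W_p(\pi,\pi').
\]
Thus $W_p(\pi,\pi')$ is at least a positive multiple of $a^{1/p}$.

Finally, apply $y\mapsto(y+1_d)/2$ to the first block. This puts the marginals in the unit cube, maps vector quantiles to vector quantiles, and changes distances by a factor of at most $2$. Taking for $a$ a small multiple of $\delta^{p/(p+1)}$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:best}}

For $n\geq0$, let $\mathcal D_n$ be the set of dyadic cubes $x=2^{-n}(z+[0,1)^d)$, $z\in\mathbb Z^d$, and let $D_n(y)$ be the one that contains $y$. Put $\beta(x):=z_1\bmod2$. For $n\geq1$, this is the $n$-th binary digit of the first coordinate of the points of $x$.

Let $\Omega$ be the product space that carries independent standard exponential variables $\xi_{n,x}$, $n\geq0$, $x\in\mathcal D_n$. Let $\mathcal F_n$ be generated by those of level at most $n$. Let $\sel_n$ be the selection of Lemma~\ref{lem:race} based on the variables of level $n$. Fix a Borel isomorphism $Z:\Omega\to[0,1]$, and put $Z_n:=\E[Z\mid\mathcal F_n]$, so that $Z_n\to Z$ in $L^2$. None of these objects depends on $P$. We construct random vectors $Y^P\sim P$ on $\Omega$, and transfer them to the cube in the last step.

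\medskip\noindent\emph{Step 1: construction.} Put $w_n:=2^{-n}/(n+2)$. On an auxiliary space, let $Y^\circ\sim P$, let $\tau$ be an independent uniform variable on $[0,1]$, and set
\[
A_n:=D_n(Y^\circ+w_n\tau1_d).
\]
Let $\rho_n$ be the law of $A_n$, and let $m_n$ be the law of $(A_n,A_{n+1})$. Define
\[
r_n(x'\mid x):=\frac{m_n(x,x')}{\rho_n(x)},\qquad\bar\beta_n(x):=\sum_{x'}r_n(x'\mid x)\beta(x').
\]
Throughout, conditional quantities are set to zero when the conditioning event is null.

Let $X_0:=\sel_0(\rho_0)$. Suppose $X_n$ is $\mathcal F_n$-measurable with law $\rho_n$. Put $\bar z_n(x):=\E[Z_n\mid X_n=x]$ and, for $z\in[0,1]$,
\begin{equation}\label{eq:bias}
\pi_n(x'\mid x,z):=r_n(x'\mid x)\left[1+\tfrac12\left(z-\bar z_n(x)\right)\left(\beta(x')-\bar\beta_n(x)\right)\right].
\end{equation}
This is a probability vector in $x'$ whenever $\rho_n(x)>0$. Set
\[
X_{n+1}:=\sel_{n+1}\left(\pi_n(\cdot\mid X_n,Z_n)\right).
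\]
The bias in \eqref{eq:bias} has mean zero given $X_n$. Hence $(X_n,X_{n+1})$ has law $m_n$, and the induction continues.

If $m_n(x,x')>0$, the cubes $x$ and $x'$ contain points at distance at most $\sqrt d\,w_n$. Their centers are then at distance at most $\frac54\sqrt d\,2^{-n}$. So the centers of the $X_n$ converge almost surely to a limit $Y=Y^P$, which lies within $3\sqrt d\,2^{-n}$ of the center of $X_n$. The centers of the $A_n$ converge to $Y^\circ$, so $Y\sim P$.

\medskip\noindent\emph{Step 2: stability.} Use tildes for the objects built from a second distribution $\tilde P$. Put $\delta:=W_1(P,\tilde P)$ and $e_n:=\Pr(X_n\neq\tilde X_n)$.

For real $y$ and $\tilde y$, the points $y+w_n\tau$ and $\tilde y+w_n\tau$ fall in different dyadic intervals of level $n$ with probability at most $|y-\tilde y|/w_n$. Couple $Y^\circ$ and $\tilde Y^\circ$ optimally, and use the same $\tau$. Then $\Pr(A_n\neq\tilde A_n)\leq d\delta/w_n$. Hence
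\[
e_0\leq2d\delta/w_0,\qquad\|m_n-\tilde m_n\|_1\leq4d\delta/w_{n+1}.
\]

Let $\lambda(x):=\Pr(X_n=\tilde X_n=x)$, and consider $x$ with $\lambda(x)>0$. We drop $n$, $x$ and $z$ from the notation. We have $|\bar\beta-\tilde{\bar\beta}|\leq\frac12\|r-\tilde r\|_1$, and the mean absolute deviation of $\beta$ under $\tilde r$ is at most $\frac12$. So \eqref{eq:bias} gives
\[
\|\pi-\tilde\pi\|_1\leq2\|r-\tilde r\|_1+\tfrac14|\bar z-\tilde{\bar z}|.
\]
The identity $\rho(r-\tilde r)=m-\tilde m+(\tilde\rho-\rho)\tilde r$ and the bound $\lambda\leq\rho$ give
\[
\sum_x\lambda\,\|r-\tilde r\|_1\leq2\|m_n-\tilde m_n\|_1.
\]
Next, $\bar z$ differs from $\E[Z_n\mid X_n=\tilde X_n=x]$ by at most $(\rho-\lambda)/\rho$, and similarly for $\tilde{\bar z}$. Hence
\[
\sum_x\lambda\,|\bar z-\tilde{\bar z}|\leq\sum_x\left[(\rho-\lambda)+(\tilde\rho-\lambda)\right]\leq2e_n.
\]
Lemma~\ref{lem:race}, applied conditionally on $\mathcal F_n$, now yields
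\[
e_{n+1}\leq\tfrac32e_n+16d\delta/w_{n+1}.
\]
As $w_{n+1}\leq w_n/2$, induction gives $e_n\leq64d\delta/w_n$. On the event $X_n=\tilde X_n$, we have $\|Y-\tilde Y\|\leq6\sqrt d\,2^{-n}$. For $p>1$, it follows that
\begin{equation}\label{eq:stab}
\E\left[\min(1,\|Y-\tilde Y\|)^p\right]\leq e_0+\sum_{n\geq0}(6\sqrt d\,2^{-n})^pe_{n+1}\leq c_{d,p}\,\delta.
\end{equation}

\medskip
In Steps 3 to 5, $P$ is regular, and we show that $Z$ is a function of $Y$. We write $D_n$ for $D_n(Y)$. For two sequences, $a_n\approx b_n$ means that the Ces\`aro averages of $|a_n-b_n|$ tend to zero.

\medskip\noindent\emph{Step 3: the walk rarely crosses recent hyperplanes.} A real number has \emph{generation} $q\geq1$ if it is an odd multiple of $2^{-q}$, and generation $0$ if it is an integer. The hyperplane $\{y_i=a\}$ has the generation of $a$, and its sides are $\{y_i<a\}$ and $\{y_i\geq a\}$. For $q\geq1$, let $B_q$ be the event that, for some $n\geq q$, the cubes $X_n$ and $X_{n+1}$ lie on opposite sides of a hyperplane of generation $q$.

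Bound $\Pr(B_q)$ by the expected number of such crossings. This expectation depends only on the laws $m_n$, so we may compute it for the sequence $(A_n)$. The numbers $Y_i^\circ+w_n\tau$ decrease to $Y_i^\circ$. Hence $(A_n)_{n\geq q}$ crosses $\{y_i=a\}$ at most once, and only if $a\in(Y_i^\circ,Y_i^\circ+w_q]$. This interval contains at most one point of generation $q$. Therefore
\[
\Pr(B_q)\leq\sum_{i\leq d}\Pr\left((Y_i^\circ,Y_i^\circ+w_q]\text{ contains a point of generation }q\right).
\]
Fix the value of $Y_i^\circ$. If the event on the right holds for both $q$ and $q'>q$, then two distinct multiples of $2^{-q'}$ lie within $w_q$ of each other. This forces $q'-q\geq\log_2(q+2)$. So the event holds only for a set of $q$ of density zero. By bounded convergence,
\begin{equation}\label{eq:rare}
\Pr(B_q)\approx0.
\end{equation}

Fix an integer $\ell\geq2d+2$. For $n\geq\ell$, call $x\in\mathcal D_n$ \emph{interior} if all its faces lie on hyperplanes of generation greater than $n-\ell$. Let $\chi(x)$ be the indicator of this property. A cube fails to be interior exactly when, in some coordinate, the binary digits $n-\ell+1,\ldots,n$ of its points are all equal.

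Since $P$ is regular, $Y$ almost surely lies on no dyadic hyperplane. Outside $B_q$, the point $Y$ and all the cubes $X_n$, $n\geq q$, thus lie on the same side of each hyperplane of generation $q$. Consequently, outside $B_{n-\ell+1}\cup\cdots\cup B_{n+1}$, if either $X_n$ or $D_n$ is interior, then $X_n=D_n$ and $X_{n+1}=D_{n+1}$. By \eqref{eq:rare},
\begin{equation}\label{eq:swap}
\E[\chi(X_n)\varphi_n(X_n,X_{n+1})]\approx\E[\chi(D_n)\varphi_n(D_n,D_{n+1})]
\end{equation}
for any uniformly bounded, possibly random, functions $\varphi_n$.

\medskip\noindent\emph{Step 4: an unrecovered seed makes a digit predictable.} Put $\zeta:=\E[Z\mid Y]$ and $S:=\operatorname{Var}(Z\mid Y)$. For $x\in\mathcal D_n$, put
\[
\zeta_n(x):=\E[\zeta\mid Y\in x],\qquad S_n(x):=\E[S\mid Y\in x],\qquad v_n(x):=\bar\beta_n(x)(1-\bar\beta_n(x)).
\]
By martingale convergence, $\zeta_n(D_n)\to\zeta$ and $S_n(D_n)\to S$ in $L^1$. From \eqref{eq:bias},
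\[
\E\left[\beta(X_{n+1})-\bar\beta_n(X_n)\mid\mathcal F_n\right]=\tfrac12\left(Z_n-\bar z_n(X_n)\right)v_n(X_n).
\]
Multiply by $\chi(X_n)(Z_n-\zeta_n(X_n))$ and take expectations. Since $Z_n-\bar z_n(X_n)$ is orthogonal to functions of $X_n$, we obtain
\begin{multline*}
\E\left[\chi(X_n)\left(Z_n-\zeta_n(X_n)\right)\left(\beta(X_{n+1})-\bar\beta_n(X_n)\right)\right]\\
=\tfrac12\E\left[\chi(X_n)v_n(X_n)\left(Z_n-\bar z_n(X_n)\right)^2\right].
\end{multline*}
Up to $\approx$, we may replace $(X_n,X_{n+1},Z_n)$ with $(D_n,D_{n+1},Z)$ on both sides, by \eqref{eq:swap} and the convergence of $Z_n$. Then condition on $Y$. The left side becomes at most $\E|\zeta-\zeta_n(D_n)|$ in absolute value, which tends to zero. The right side becomes at least $\frac12\E[\chi(D_n)v_n(D_n)S]$. Hence
\begin{equation}\label{eq:lowvar}
\E[S\,\chi(D_n)v_n(D_n)]\approx0.
\end{equation}

Let $\hat\beta_n(x):=1\{\bar\beta_n(x)\geq1/2\}$. Given $X_n$, the probability that $\beta(X_{n+1})\neq\hat\beta_n(X_n)$ is $\min(\bar\beta_n,1-\bar\beta_n)\leq2v_n$, evaluated at $X_n$. Using \eqref{eq:swap} twice and then \eqref{eq:lowvar}, we get
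\begin{align}
\E\big[S\,\chi(D_n)1\{\beta(D_{n+1})\neq\hat\beta_n(D_n)\}\big]
&\approx\E\big[S_n(X_n)\chi(X_n)1\{\beta(X_{n+1})\neq\hat\beta_n(X_n)\}\big]\notag\\
&\leq2\E[S_n(X_n)\chi(X_n)v_n(X_n)]\notag\\
&\approx2\E[S\,\chi(D_n)v_n(D_n)]\approx0.\label{eq:guess}
\end{align}

\medskip\noindent\emph{Step 5: predictable digits force low dimension.} For $y\in\R^d$ and $n\geq\ell$, we use $D_n(y)$ to guess digit $n+1$ of one coordinate of $y$, as follows.
\begin{itemize}
\item[(a)] If $D_n(y)$ is interior, guess $\hat\beta_n(D_n(y))$ for the first coordinate.
\item[(b)] Otherwise, take the first coordinate whose last $\ell$ digits are equal, and guess that the run continues.
\end{itemize}
If a guess of type (b) fails at step $n$, its coordinate cannot be used in (b) again before step $n+\ell$. So at most $dN/\ell$ guesses of type (b) fail at steps $n<N$. By \eqref{eq:guess}, along a subsequence of values of $N$, the number of failures of type (a) for $y=Y$ is $o(N)$, almost surely on $\{S>0\}$.

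Put $\alpha:=(d+1)/\ell\leq1/2$. Let $G_\ell$ be the Borel set of points $y$ such that, for infinitely many $N$, at most $\alpha N$ guesses fail at steps $n<N$. We have shown that $Y\in G_\ell$ almost surely on $\{S>0\}$.

A cube of level $N$ is determined by its ancestor of level $\ell$, the set of steps at which the guess fails, and the $d-1$ digits that are not guessed at each step. Within a cube of level $0$, the number of cubes of level $N$ with at most $\alpha N$ failures is therefore at most
\[
2^{d\ell}\,2^{(d-1)N}\sum_{i\leq\alpha N}\binom Ni\leq2^{d\ell}\,2^{(d-1+H(\alpha))N},
\]
where $H$ is the binary entropy. Covering by these cubes for all $N\geq N_0$, and letting $N_0\to\infty$, shows that $G_\ell$ has dimension at most $d-1+H(\alpha)$. The set $\bigcap_\ell G_\ell$ thus has dimension at most $d-1$, and it contains $Y$ almost surely on $\{S>0\}$. Since $P$ is regular, $S=0$ almost surely. So $Z$ is almost surely a Borel function of $Y$. As $Z$ is a Borel isomorphism, there is a Borel map $R^P:\R^d\to\Omega$ with $R^P\circ Y^P=\Id$ almost surely.

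\medskip\noindent\emph{Step 6: transfer to the cube.} The uniform law $\mu$ is regular. Hence $R^\mu$ pushes $\mu$ to the probability on $\Omega$, and $Y^\mu\circ R^\mu=\Id$, $\mu$-almost everywhere. Define $Q_P:=Y^P\circ R^\mu$. Then $Q_P\#\mu=P$ and $Q_\mu=\Id$ almost everywhere. Part (1) of the theorem is \eqref{eq:stab}. For regular $P$, the map $R_P:=Y^\mu\circ R^P$ is a rank map, which proves part (2). \qed

\end{document}
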